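# Model-Free Inverse Optimal Control by Varying the Horizon: Generic Identifiability for Analytic Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inverse optimal control when the plant is unknown, its state is hidden, and no exciting experiment is available. We work in continuous time, with a free endpoint and no terminal cost. The expert is observed solving the same task for horizons that range over an interval. The envelope theorem then gives linear equations for the running cost in terms of recorded inputs and outputs alone. They hold for any causal plant under a mild continuity condition.

The main result is that these equations generically determine the cost. Let the plant be analytic and control-affine, of any order. Let the cost $q(y)+\rho r(u)$ have a nondegenerate minimum at an equilibrium, with $r$ strongly convex, and let it lie in a known finite-dimensional space of separable analytic costs. Under explicit generic conditions on the linear-quadratic approximation, and for all but countably many $\rho$, demonstrations from almost any two initial states determine the cost up to scale. One initial state suffices if the candidate input costs are quadratic.

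When identifiability holds, an eigenvector estimator has mean-square angular error $O(1/N)$ from $N$ trials with uniformly drawn horizons and unbiased, finite-variance feature measurements. For quadratic features it also tolerates independent zero-mean sensor noise of unknown constant covariance.

## 1 Introduction

Inverse optimal control (IOC) asks which objective explains an observed optimal behavior [2]. When the dynamics are known, there are identifiability results for linear-quadratic (LQ) and control-affine problems [3, 5], and consistent estimators for noisy LQ data [4]. For a human limb or a compliant robot, however, the dynamics may be harder to obtain than the objective.

Qu, He and Duan [1] address this difficulty for linear time-invariant plants. They use the Fundamental Lemma [6] to write the optimality conditions in terms of input-output data. Their method needs a bound on the lag and a persistently exciting offline trajectory, which is rich enough to represent the whole plant. They leave nonlinear plants open.

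Other recent work also rests on a model class or on access to the state.

- For finite-horizon LQ problems, Yu and Ni [7] recover the system matrices and then the weights, from state trajectories with a spanning set of initial states. Geadah et al. [8] study joint inference of system and cost parameters from partial observations.
- Model-free inverse reinforcement learning returns equivalent LQ weights from sufficiently excited trajectories [10].
- For nonlinear plants, Wang, Ringh and Zhang [15] estimate costs consistently from noisy states and actions. Liang, Hao and Mou [9] learn a Koopman model together with the cost. Their guarantee assumes exact states, an infinitely wide network and a vanishing sampling step, and they list output data and noise as open directions.

This raises a basic question. Can the cost of an unknown nonlinear plant be determined from the expert's inputs and outputs, without representing the plant at all?

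We show that it can, generically, if the horizon varies. In [1, Corollary 1] a short horizon serves to hide the cost. Here the variation of the horizon reveals it. A demonstration planned for one deadline is a feasible competitor for a nearby deadline, so the expert supplies the perturbations that a model would otherwise have to generate.

The resulting identity is a case of the envelope theorem [12], and it has the form of Myerson's payment identity [13]. Berret and Jean [14] used the dependence of the optimal cost on duration to infer a cost of time, with a known model. Pirotta and Restelli [11] avoid a model by setting a policy gradient to zero, which needs a differentiable parametrization of the expert's policy. To our knowledge, what is new here is the use of the horizon identity alone to recover the running cost, and the proof that it suffices. Sufficiency is not evident, since each horizon gives only one scalar equation per task, whatever the number of inputs.

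The contributions are as follows.

- We derive model-free linear equations for the cost. They apply to causal plants that may be nonlinear, stochastic, constrained or infinite-dimensional (Theorem 1).
- For analytic control-affine plants with a generic LQ approximation, we prove that these equations identify the cost in any finite-dimensional space of separable analytic costs. Almost any two initial states suffice, and one suffices for quadratic input costs (Theorem 2). The initial states may be far from the equilibrium, and optimal trajectories need not be unique.
- For quadratic costs and a minimal single-input or single-output linearization, we remove all genericity conditions on the plant and the weights, using more initial states (Theorem 3).
- We give a tuning-free estimator and a finite-sample bound that involves the plant only through a second moment and a spectral gap (Theorem 4).

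Section 2 states the problem. Section 3 treats exact data and Section 4 treats noisy data. Section 5 gives two examples and Section 6 concludes. The longer proofs are in the appendices.

**Notations.** Analytic means real analytic. Almost every (a.e.) refers to Lebesgue measure. The symbol $^\top$ denotes transposition without conjugation, and $e_i$ is a standard basis vector. For $\beta\in\mathbb Z^n$ we write $\xi^\beta=\prod_i\xi_i^{\beta_i}$ and call the signed sum $|\beta|=\sum_i\beta_i$ its degree. A cost is *separable* if it is a function of $y$ plus a function of $u$.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Description

Let $w=(u,y)\in\mathbb R^m\times\mathbb R^p$ collect the input and the output. A *task* is a plant together with a fixed initial state or a fixed initial distribution. We describe it by the sets $\mathcal P_T$ of possibly random signals $w$ that the expert can produce on $[0,T]$. Tasks are *causal*: for $S<T$, the restriction of any $w\in\mathcal P_T$ to $[0,S]$ lies in $\mathcal P_S$.

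The expert has a running cost $\ell$ that is bounded below. For each horizon $T$ in an interval $I=[T_0,T_1]$, with $0<T_0<T_1$, it produces a *demonstration*

$$
w_T\in\arg\min_{w\in\mathcal P_T}\int_0^T\mathbb E\,\ell(w(t))\,dt. \tag{1}
$$

**Assumption 1 (Continuation).** There are $\delta,L>0$ such that each $w_T$, $T\in I$, extends to some $\bar w_T\in\mathcal P_{T+\delta}$ for which $c_T(t)=\mathbb E\,\ell(\bar w_T(t))$ satisfies $|c_T|\le L$ and is continuous at $t=T$.

The extension is never observed. It only has to exist.

**Problem 1.** The cost lies in a known space $\mathcal L$ with basis $\phi=(\phi_1,\dots,\phi_d)$, $d\ge2$. Determine $\ell$ up to scale from demonstrations on $K$ tasks. The plant, its order and the initial states are unknown.

### 2.2 Preliminary: One Demonstration Is Not Enough

Without offline data or an order bound, a single demonstration is typically compatible with every quadratic cost.

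**Proposition 1.** Let $(u,y)$ be a $C^1$ signal on $[0,T]$ with $u(T)=0$ and $y(T)\ne0$. For all $Q,R\succ0$ there is a continuous kernel $\mathcal H$ such that $(u,y)$ uniquely minimizes $\int_0^T(\tilde y^\top Q\tilde y+\tilde u^\top R\tilde u)\,dt$ subject to

$$
\tilde y(t)=y(t)+\int_0^t\mathcal H(t-s)\,(\tilde u(s)-u(s))\,ds .
$$

*Proof.* By strict convexity it suffices to have $Ru(t)+\int_t^T\mathcal H(s-t)^\top Qy(s)\,ds=0$. Choose $e$ with $e^\top Qy(T)=1$. Put $\mathcal H(s)=e\,\gamma(s)^\top$ and $\kappa(\tau)=e^\top Qy(T-\tau)$. The condition becomes

$$
\int_0^\tau\kappa(\tau-s)\gamma(s)\,ds=-Ru(T-\tau).
$$

It holds at $\tau=0$. Since $\kappa(0)=1$, its derivative is a Volterra equation of the second kind, which has a continuous solution $\gamma$. ∎

## 3 Model-Free IOC from Varying Horizons

### 3.1 Model-Free Optimality Condition

For a candidate cost $\psi$, define

$$
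F_\psi(T)=\int_0^T\mathbb E\,\psi(w_T(t))\,dt-\int_{T_0}^T\mathbb E\,\psi(w_S(S))\,dS. \tag{2}
$$

The first term is the total cost of one demonstration. The second accumulates the final running costs of the shorter demonstrations. Both are linear in $\psi$ and involve only observed signals.

**Definition 1.** The cost $\psi$ *satisfies the horizon identity* on a task if the integrals in (2) exist and $F_\psi$ is a.e. constant on $I$.

**Theorem 1 (Horizon Identity).** Under Assumption 1, $F_\ell$ is constant on $I$.

*Proof.* This is the argument of [12]. Let $\mathcal V(T)=\int_0^Tc_T(t)\,dt$ be the optimal value. For $S,T\in I$ with $|S-T|\le\delta$, the restriction of $\bar w_T$ is feasible for horizon $S$. Hence

$$
\mathcal V(S)\le\int_0^Sc_T(t)\,dt=\mathcal V(T)+\int_T^Sc_T(t)\,dt .
$$

Exchanging $S$ and $T$ shows that $\mathcal V$ is Lipschitz. The function $S\mapsto\mathcal V(S)-\int_0^Sc_T$ has a local maximum at $T$. So $\mathcal V'(T)=c_T(T)$ at every interior point where $\mathcal V$ is differentiable. Integration gives the claim. ∎

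**Definition 2.** The cost $\ell$ is *identifiable in $\mathcal L$* from given demonstrations if every $\psi\in\mathcal L$ that satisfies the horizon identity on all $K$ tasks is a multiple of $\ell$.

This is uniqueness among all causal plants. Suppose that other tasks and a nonzero cost $\psi\in\mathcal L$ satisfy Assumption 1 and produce the same demonstrations. Theorem 1 then forces $\psi$ to be a multiple of $\ell$, whatever the nature of the competing plant. The multiple is positive if $\ell$ is unbounded above, because $\psi$ is bounded below.

### 3.2 Identifiability for Nonlinear Plants

Let the true plant be

$$
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n, \tag{3}
$$

with essentially bounded, otherwise unconstrained inputs. Task $k$ starts from $x^k$. We use the continuous representative of each optimal input, which exists by Pontryagin's principle under the following assumption.

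**Assumption 2 (Analytic Regulation Problem).**

a) The maps $f,g,h$ are analytic on $\mathbb R^n$, with $f(0)=0$ and $h(0)=0$. The matrices $A=\partial f(0)$, $B=g(0)$ and $C=\partial h(0)$ satisfy $\operatorname{rank}B=m$ and $\operatorname{rank}C=p$.

b) The cost is $\ell=q(y)+\rho\,r(u)$ with $\rho>0$. The functions $q,r$ are analytic on $\mathbb R^p$ and $\mathbb R^m$, nonnegative, and zero at the origin. The Hessians $Q=\nabla^2q(0)$ and $R=\nabla^2r(0)$ are positive definite, and $r$ is strongly convex.

c) The space $\mathcal L$ contains $\ell$ and consists of separable analytic functions that vanish at the origin.

Optimal inputs satisfy $u_T(T)=0$. So Assumption 1 holds whenever the demonstrated states and inputs are bounded uniformly in $T$: continue with $u=0$.

The next condition concerns only the LQ approximation. Put $M=C^\top QC$ and $G=BR^{-1}B^\top$.

**Assumption 3 (Generic LQ Approximation).** The eigenvalues $a_1,\dots,a_n$ of $A$ are linearly independent over $\mathbb Q$. For a complex eigenvector matrix $W$ of $A$, the matrices $\bar M=W^\top MW$ and $\bar G=W^{-1}GW^{-\top}$ have no zero entry. Moreover, $\bar M_{ii}\bar M_{jj}\ne\bar M_{ij}^2$ whenever $CWe_i$ and $CWe_j$ are linearly independent.

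**Remark 1.** The eigenvalue condition holds for a.e. $A$. Given that condition, the rest holds for every controllable and observable $(A,B,C)$ and a.e. $(Q,R)$. Indeed, the Hautus test makes the columns of $CW$ and the rows of $W^{-1}B$ nonzero. Each requirement then says that a nonzero polynomial in $Q$ or $R^{-1}$ does not vanish.

**Theorem 2 (Identifiability).** Let $(A,B,C,Q,R)$ satisfy Assumption 3. There is a countable set $\mathcal E\subset(0,\infty)$, depending only on these matrices, such that the following holds for every plant, cost and space $\mathcal L$ satisfying Assumption 2 with $\rho\notin\mathcal E$.

a) With $K=2$, the cost is identifiable in $\mathcal L$ for a.e. $(x^1,x^2)\in\mathbb R^{2n}$.

b) Suppose that the input part of each element of $\mathcal L$ is a polynomial of degree at most two. With $K=1$, the cost is identifiable in $\mathcal L$ for a.e. $x^1\in\mathbb R^n$.

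In both cases the conclusion holds for every interval $I$ and every choice of minimizers in (1).

For example, $\mathcal L$ may contain all separable polynomials without constant term up to any fixed degree. The nonlinear terms of the plant and of the cost are subject to no genericity condition.

Assumption 3 excludes integrators. The next theorem covers them in two important cases.

**Theorem 3 (Single Input or Single Output).** Let Assumption 2 hold with $\mathcal L$ the space of all forms $y^\top Q'y+u^\top R'u$. Suppose that $(A,B,C)$ is controllable and observable and that $\min(m,p)=1$. With $K=d-1$, the cost is identifiable in $\mathcal L$ for a.e. $(x^1,\dots,x^K)$, for every interval $I$ and every choice of minimizers.

### 3.3 Reduction to the LQ Approximation

Let $w^\circ_T(\cdot\,;v)$ be the optimal signal from initial state $v$ for the linear plant $(A,B,C)$ and the cost $\ell^\circ=\frac12(y^\top Qy+\rho\,u^\top Ru)$. For this problem the derivative of (2) is

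$$
\Lambda^\circ_\psi(T;v)=\int_0^T\nabla\psi(w_T^\circ(t;v))^\top\,\partial_Tw_T^\circ(t;v)\,dt. \tag{4}
$$

For a nonzero analytic $\psi$, let $\psi^\circ$ be the lowest nonzero homogeneous part of its Taylor series. Let $\mathcal L^\circ$ be the span of these parts over $\mathcal L$. It is a space of separable polynomials without constant term.

We say that $v_1,\dots,v_K$ *separate* a space of costs if every $\psi$ in it with $\Lambda^\circ_\psi(\cdot\,;v_k)\equiv0$ for all $k$ is a multiple of $\ell^\circ$.

**Lemma 1 (From Linear to Global).** Let Assumption 2 hold. If some $v_1,\dots,v_K$ separate $\mathcal L^\circ$, then $\ell$ is identifiable in $\mathcal L$ for a.e. $(x^1,\dots,x^K)$, for every interval $I$ and every choice of minimizers.

*Proof.* See Appendix A. ∎

**Lemma 2 (Polynomial Candidates).** Let Assumption 3 hold, with $\operatorname{rank}B=m$ and $\operatorname{rank}C=p$. There are $v\in\mathbb R^n$ and a countable set $\mathcal E$ with the following properties for all $\rho\notin\mathcal E$. The vectors $v,2v$ separate the space of all separable polynomials without constant term. The vector $v$ alone separates the subspace in which the input part has degree at most two.

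*Proof.* See Appendix B. ∎

**Lemma 3 (Quadratic Candidates).** Under the hypotheses of Theorem 3, some $d-1$ vectors separate $\mathcal L=\mathcal L^\circ$.

*Proof.* See Appendix C. ∎

Theorem 2 follows from Lemmas 1 and 2, and Theorem 3 follows from Lemmas 1 and 3.

### 3.4 Special Case of Stochastic LQ Control

The initial state need not be repeatable. It is enough that its distribution does not depend on the horizon.

**Corollary 1.** Consider $dx=(Ax+Bu)\,dt+d\mathcal W$ and $y=Cx$, where $\mathcal W$ is a Brownian motion with covariance $\Sigma_w$. Let $x(0)$ be independent of $\mathcal W$, with second moment $\Sigma_0$. Let the expert minimize the expected cost $\ell^\circ$ by state feedback. Assume the hypotheses of Lemma 2 and $\rho\notin\mathcal E$. For a.e. $(\Sigma_0,\Sigma_w)$, this single task makes $\ell^\circ$ identifiable among separable quadratic forms.

*Proof.* The optimal gain does not depend on $(\Sigma_0,\Sigma_w)$. Hence $F_\psi$ is linear in this pair when $\psi$ is a quadratic form. Complete $\ell^\circ$ to a basis by $\psi_1,\dots,\psi_{d-1}$. The Gram determinant of the derivatives $F'_{\psi_i}$ in $L^2(I)$ is a polynomial in $(\Sigma_0,\Sigma_w)$. It is nonzero at $(vv^\top,0)$ by Lemma 2 and analyticity in $T$. So it is nonzero almost everywhere. Since $F'_{\ell^\circ}=0$ by Theorem 1, the claim follows. ∎

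## 4 Estimation from Noisy Demonstrations

### 4.1 An Eigenvector Algorithm

We return to the general tasks of Section 2. Write $\ell=\theta^\top\phi$ with $\|\theta\|=1$, and let $|I|=T_1-T_0$. For each task put

$$
\Phi(T)=\int_0^T\mathbb E\,\phi(w_T(t))\,dt,\qquad \varphi(T)=\mathbb E\,\phi(w_T(T)).
$$

**Assumption 4 (Sampling).** Task $k$ provides $N$ independent copies of a triple $(T,\hat\Phi,\hat\varphi)$ with $T$ uniform on $I$. For some unknown constant vector $b$,

$$
\mathbb E[\hat\Phi\mid T]=\Phi(T)+Tb,\qquad \mathbb E[\hat\varphi\mid T]=\varphi(T)+b .
$$

The moment $\sigma_k^2=\mathbb E\big(\|\hat\Phi\|+\tfrac14|I|\,\|\hat\varphi\|\big)^2$ is finite.

**Remark 2.** Two samples per demonstration are enough. If $\tilde w$ is the recording and $\tau$ is uniform on $[0,T]$, take $\hat\Phi=T\phi(\tilde w(\tau))$ and $\hat\varphi=\phi(\tilde w(T))$. Exact recordings give $b=0$.

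Now let the features have degree at most two, and let $\tilde w=w+e$. Suppose that $e$ is independent of $(T,\tau,w)$ and has mean zero, constant covariance and bounded fourth moments. The noise then shifts each feature mean by a constant, which is absorbed in $b$. Its covariance and its correlation over time need not be known.

Define the kernel

$$
\chi(s,T)=\min(s,T)-T_0-\frac{(s-T_0)(T-T_0)}{|I|},\qquad s,T\in I .
$$

**Algorithm 1 (Horizon-Based IOC).**

1. For each trial, form $Z(s)=\partial_T\chi(s,T)\,\hat\Phi+\chi(s,T)\,\hat\varphi$.
2. Average over the trials of task $k$ to obtain $\hat z_k(s)$.
3. Compute $\hat\Gamma=\sum_k|I|^{-1}\int_I\hat z_k(s)\hat z_k(s)^\top ds$.
4. Return a unit eigenvector $\hat\theta$ for the smallest eigenvalue of $\hat\Gamma$.

The functions $\hat z_k$ are piecewise affine, so Step 3 can be done exactly. Let $\Gamma$ be defined like $\hat\Gamma$, with $z_k=\mathbb E\hat z_k$ in place of $\hat z_k$. Let $\lambda_2(\Gamma)$ be its second smallest eigenvalue.

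**Theorem 4 (Finite-Sample Bound).** Under Assumptions 1 and 4, the cost is identifiable in $\mathcal L$ if and only if $\lambda_2(\Gamma)>0$. In that case, for every $N\ge1$,

$$
\mathbb E\sin^2\angle(\hat\theta,\theta)\le\frac{4\sum_k\sigma_k^2}{\lambda_2(\Gamma)\,N}. \tag{5}
$$

*Proof.* See Appendix D. ∎

### 4.2 Discussion

Algorithm 1 uses no state estimate, numerical derivative, order bound or forward solver. Assumptions 2 and 3 serve only to prove that $\lambda_2(\Gamma)>0$, and this gap can itself be estimated from $\hat\Gamma$.

The data requirements differ from those of [1]. That method uses one demonstration and one exciting experiment on a discrete-time linear plant. Ours uses many demonstrations and no experiment.

There are three main limitations. First, the expert must be optimal for a horizon that it knows in advance, and the horizon must vary continuously. Terminal costs and terminal constraints are not covered. Second, we prove no quantitative lower bound on $\lambda_2(\Gamma)$. One should expect a small gap if $I$ is narrow or the deadline barely affects the motion. Third, identifiability for resonant linearizations is left open outside the cases of Theorem 3.

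## 5 Examples

Suppose that $\ell=q+\rho r$ and only $\rho$ is unknown. For any task satisfying Assumption 1, Theorem 1 gives

$$
\rho=-\frac{F_q(T_1)-F_q(T_0)}{F_r(T_1)-F_r(T_0)}, \tag{6}
$$

provided the terms exist and the denominator is nonzero. The following examples can be checked by hand.

### 5.1 Unknown Gain

Let $\dot y=\kappa u$ with $\kappa>0$ and $y(0)=1$. Let $\ell=y^2+\rho u^2$ and $\mu=\kappa/\sqrt\rho$. Then $y_T(t)=\cosh(\mu(T-t))/\cosh(\mu T)$. Up to additive constants,

$$
F_{y^2}(T)=\frac12\Big(\frac{T}{\cosh^2\mu T}-\frac{\tanh\mu T}{\mu}\Big),\qquad F_{u^2}(T)=-\frac1\rho F_{y^2}(T).
$$

Thus (6) returns $\rho$ without knowledge of $\kappa$.

### 5.2 Unknown Saturation

Now impose $|u|\le1$. Let $\ell=|y|+\rho u^2$ and $y(0)>\kappa T_1$. Put $\tau_0=2\rho/\kappa$ and suppose $T_0>\tau_0$. The optimal input is $u_T(t)=-\min\{1,(T-t)/\tau_0\}$. Hence $F'_{u^2}=1$ and

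$$
F'_{|y|}(T)=\kappa\int_0^T(T-t)\,\partial_Tu_T(t)\,dt=-\frac{\kappa\tau_0}{2}=-\rho .
$$

Formula (6) is again exact, although it does not use the constraint.

## 6 Conclusion

Variation of the horizon gives optimality conditions in which the plant does not appear. For analytic control-affine regulation problems with a generic LQ approximation, these conditions determine the cost in any finite-dimensional separable analytic family, from almost any two initial states. The cost can then be estimated by one eigenvector computation. Quantitative conditioning and the treatment of terminal costs are natural next questions.

## Appendix A: Proof of Lemma 1

We use two standard facts. A nonzero analytic function on a connected open set has a null zero set [17]. A smooth map between Euclidean spaces of equal dimension sends null sets to null sets.

We also use the LQ boundary problem, with $\epsilon=1/\rho$:

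$$
\dot x=Ax-\epsilon G\lambda,\qquad\dot\lambda=-Mx-A^\top\lambda,\qquad x(0)=v,\qquad\lambda(T)=0. \tag{7}
$$

It is uniquely solvable for all $\epsilon\ge0$ and $T>0$. To see this, let $v=0$ and integrate $\frac{d}{dt}\lambda^\top x=-x^\top Mx-\epsilon\lambda^\top G\lambda$. This gives $Mx=0$ and $\epsilon G\lambda=0$, and hence $x=\lambda=0$. It follows that the solution is analytic in $(t,T,\epsilon)$.

**Step 1: Extremals.** Define

$$
H(x,\lambda)=q(h(x))+\lambda^\top f(x)+\min_u\{\rho r(u)+\lambda^\top g(x)u\}.
$$

Strong convexity makes $\nabla r$ an analytic diffeomorphism. So the minimizing input and $H$ are analytic in $(x,\lambda)$. Since the endpoint is free, Pontryagin's principle [16] holds in normal form. Every demonstration therefore comes from a solution of

$$
\dot x=\nabla_\lambda H,\qquad\dot\lambda=-\nabla_xH,\qquad(x(T),\lambda(T))=(\xi,0). \tag{8}
$$

Let $\mathcal U$ be the set of $\zeta=(T,\xi)$ with $T>0$ for which this solution exists on $[0,T]$. It has the form $\{0<T<T_{\max}(\xi)\}$, with $T_{\max}$ positive and lower semicontinuous. Hence it is open and connected.

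Let $X(\zeta)=x(0)$ and $J_\psi(\zeta)=\int_0^T\psi(w(t))\,dt$ along (8). These functions are analytic on $\mathcal U$. Put $\Delta=\det\partial_\xi X$ and $\mathcal U_*=\{\Delta\ne0\}$. On $\mathcal U_*$ define

$$
D=\partial_T-\big((\partial_\xi X)^{-1}\partial_TX\big)^\top\nabla_\xi,\qquad\Lambda_\psi=DJ_\psi-\psi(w(T)).
$$

Each level set of $X$ in $\mathcal U_*$ is covered by countably many analytic graphs $T\mapsto(T,\xi(T))$ over open intervals. We call them *branches*. On a branch, $D=d/dT$ and

$$
\Lambda_\psi=\int_0^T\nabla\psi(w)^\top\partial_Tw\,dt .
$$

For $\psi=\ell$, the equations (8) show that the integrand equals $-\frac d{dt}(\lambda^\top\partial_Tx)$. Since $\partial_Tx(0)=0$ and $\lambda(T)=0$, we get $\Lambda_\ell\equiv0$.

**Step 2: A nonzero minor.** Filter $\mathcal L$ by order of vanishing at the origin. The filtration reaches zero, because $\mathcal L$ is a finite-dimensional space of analytic functions. Choose an adapted basis $\ell,\psi_1,\dots,\psi_{d-1}$. Then $\ell^\circ,\psi_1^\circ,\dots,\psi_{d-1}^\circ$ are linearly independent. Let $k_i$ be the degree of $\psi_i^\circ$.

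By hypothesis, the $d-1$ analytic functions $T\mapsto(\Lambda^\circ_{\psi_i^\circ}(T;v_k))_{k\le K}$ are linearly independent. So the matrix with entries $\partial_T^j\Lambda^\circ_{\psi_i^\circ}(1;v_k)$, with rows $(j,k)$ and columns $i$, has a nonzero minor of order $d-1$. Let $\mathcal M(\zeta_1,\dots,\zeta_K)$ be the corresponding minor of the matrix with entries $D^j\Lambda_{\psi_i}(\zeta_k)$.

The differential equations in (8) linearize at the origin to those in (7). Hence $\Delta(1,0)\ne0$. The implicit function theorem gives branches near $(1,0)$ with initial states $\tau v_k$, for small $\tau$. Their signals have the form $\tau\hat w(t,T,\tau)$, where $\hat w$ is analytic and equals $w_T^\circ(t;v_k)$ at $\tau=0$.

Along these branches, $\tau^{-k_i}\Lambda_{\psi_i}$ is therefore analytic in $(T,\tau)$ and equals $\Lambda^\circ_{\psi_i^\circ}(T;v_k)$ at $\tau=0$. So $\tau^{-\sum_ik_i}\mathcal M$, evaluated at $T=1$ on each branch, tends to the nonzero minor above. Thus $\mathcal M\not\equiv0$.

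**Step 3: The exceptional initial states.** Each $D^j\Lambda_\psi$ is an analytic function on $\mathcal U$ divided by a power of $\Delta$. For a large integer $\nu$, the product $\mathcal M\prod_k\Delta(\zeta_k)^\nu$ thus extends to a nonzero analytic function on the connected set $\mathcal U^K$, and it vanishes outside $\mathcal U_*^K$. Its zero set $\mathcal N$ is null.

The image of $\mathcal N$ under $(T^k,\xi^k)_k\mapsto(T^k,X(T^k,\xi^k))_k$ is also null. By Fubini's theorem, a.e. $(x^1,\dots,x^K)$ has the following property:

(P) For a.e. $(T^1,\dots,T^K)\in(0,\infty)^K$, no tuple of extremals with these horizons and initial states lies in $\mathcal N$.

**Step 4: Conclusion.** Fix such initial states, an interval $I$, and any demonstrations. Let $\zeta_k(T)\in\mathcal U$ represent the demonstration of task $k$ with horizon $T$. Suppose that $\psi\in\mathcal L$ satisfies the horizon identity on every task.

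For task $k$, there are then an absolutely continuous function $\mathcal V_k$ and a set $I_k\subset I$ of full measure on which

$$
J_\psi(\zeta_k(T))=\mathcal V_k(T),\qquad\mathcal V_k'(T)=\psi(w_T(T)).
$$

For each of the countably many branches over $x^k$, consider the set of $T\in I_k$ for which $\zeta_k(T)$ lies on that branch. If this set is countable, discard it from $I_k$.

If it is uncountable, it contains uncountably many of its own accumulation points. At each of them, $\mathcal V_k$ and the restriction of $J_\psi$ to the branch have the same derivative, so $\Lambda_\psi=0$ there. By analyticity, $\Lambda_\psi$ vanishes on the whole branch.

Hence $D^j\Lambda_\psi(\zeta_k(T))=0$ for all $j\ge0$, whenever $T\in I_k$ and $\zeta_k(T)\in\mathcal U_*$. By (P), we can choose $T^k\in I_k$ such that all $\zeta_k(T^k)$ lie in $\mathcal U_*$ and $\mathcal M\ne0$ at this tuple. Write $\psi=\alpha\ell+\sum_i\alpha_i\psi_i$. Since $\Lambda_\ell\equiv0$, the nonzero minor forces all $\alpha_i=0$. ∎

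## Appendix B: Proof of Lemma 2

**Step 1: Reduction to the limit $\rho\to\infty$.** The LQ extremals solve (7), with $u=-\epsilon R^{-1}B^\top\lambda$. To a separable polynomial $\psi=\psi_y(y)+\psi_u(u)$, whose parts have no constant term, associate

$$
\mathsf q(x)=\psi_y(Cx),\qquad\mathsf r(\lambda)=\epsilon^{-1}\psi_u(-\epsilon R^{-1}B^\top\lambda).
$$

By the rank conditions, this map is injective for each $\epsilon>0$. It sends $\ell^\circ$ to the *true pair* $(\frac12x^\top Mx,\frac12\lambda^\top G\lambda)$, which does not depend on $\epsilon$.

Let $\mathcal Z$ be the space of polynomial pairs $(\mathsf q,\mathsf r)$ without constant terms in which $\mathsf q$ is a polynomial in $Cx$. On $\mathcal Z$ define

$$
L^\epsilon(T;v)=\int_0^T\big[\nabla\mathsf q(x)^\top\epsilon^{-1}\partial_Tx+\nabla\mathsf r(\lambda)^\top\partial_T\lambda\big]\,dt .
$$

For the pair associated with $\psi$, we have $\Lambda^\circ_\psi=\epsilon L^\epsilon$. Since $\partial_Tx=0$ at $\epsilon=0$, the function $L^\epsilon$ extends analytically to $\epsilon=0$. It vanishes on the true pair, by Step 1 of Appendix A.

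*Claim.* There is $v\in\mathbb R^n$ such that every pair in $\mathcal Z$ with $L^0(\cdot\,;v)\equiv L^0(\cdot\,;2v)\equiv0$ is a multiple of the true pair. If $\deg\mathsf r\le2$, the condition at $v$ suffices.

The claim implies the lemma. Fix a degree bound, and choose a basis of a complement of the true pair in the corresponding subspace of $\mathcal Z$. By the claim, the functions $T\mapsto(L^0(T;v),L^0(T;2v))$ of the basis elements are linearly independent. So some square matrix of their derivatives at $T=1$ is nonsingular.

The same determinant, formed with $L^\epsilon$, is analytic on $[0,\infty)$ and nonzero at $0$. It therefore has countably many zeros. The same argument applies with $v$ alone when $\deg\mathsf r\le2$. Let $\mathcal E$ consist of the reciprocals of all these zeros, over all degree bounds.

It remains to prove the claim.

**Step 2: An explicit formula.** At $\epsilon=0$ we have $x(t)=e^{At}v$. Put $\eta=\partial_T\lambda$. Then $\epsilon^{-1}\partial_Tx(t)$ has the limit $-\int_0^te^{A(t-\tau)}G\eta(\tau)\,d\tau$. Exchanging the integrals gives

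$$
L^0=\int_0^T\big[\nabla\mathsf r(\lambda(t))-G\mu(t)\big]^\top\eta(t)\,dt,\qquad
\mu(t)=\int_t^Te^{A^\top(\tau-t)}\nabla\mathsf q(x(\tau))\,d\tau. \tag{9}
$$

Pass to the complex coordinates $W^{-1}x$ and $W^\top\lambda$. From now on $A=\operatorname{diag}(a)$, and $M,G$ stand for $\bar M,\bar G$. Let $s=W^{-1}v$, and assume that every $s_i\ne0$. Put

$$
\xi_i=s_ie^{a_iT},\qquad E=\operatorname{diag}(\xi_i/s_i),\qquad U_{ij}=\frac{M_{ij}}{a_i+a_j},\qquad V_{ij}=\frac{G_{ij}}{a_i+a_j}.
$$

For a polynomial $\mathsf p=\sum_{\alpha\ne0}p_\alpha z^\alpha$, let $\tilde{\mathsf p}=\sum_{\alpha\ne0}p_\alpha z^\alpha/(\alpha\cdot a)$. Rational independence makes this well defined, and

$$
\frac d{dt}\big[e^{At}\nabla\tilde{\mathsf p}(e^{At}z)\big]=e^{At}\nabla\mathsf p(e^{At}z). \tag{10}
$$

Define three vectors of polynomials in $\xi$:

$$
\pi=EU\xi,\qquad\omega=EM\xi,\qquad\nu=E\nabla\tilde{\mathsf q}(\xi).
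$$

From (7) and (10),

$$
\lambda(t)=e^{-At}\pi-Ux(t),\qquad\eta(t)=e^{-At}\omega,\qquad\mu(t)=e^{-At}\nu-\nabla\tilde{\mathsf q}(x(t)).
$$

The integrand in (9) is thus a linear combination of terms $\xi^\beta e^{(\gamma\cdot a)t}$ with $\gamma\in\mathbb Z^n$. If $\gamma=0$, such a term integrates to $T\xi^\beta$. Otherwise the upper limit gives a Laurent monomial of degree $|\beta|+|\gamma|$, and the lower limit gives one of degree $|\beta|$. Hence

$$
L^0=P_0(\xi)+TP_1(\xi)
$$

for Laurent polynomials $P_0,P_1$. Distinct monomials are exponentials in $T$ with distinct exponents. So $L^0\equiv0$ implies that $P_0$ is the zero Laurent polynomial.

**Step 3: Terms of highest degree.** Let $\mathsf r$ be homogeneous of degree $k\ge1$. In $\nabla\mathsf r(\lambda)^\top\eta$, consider a term with $i$ factors from $e^{-At}\pi$ and $k-1-i$ factors from $Ux(t)$. It has $|\beta|=2i+2$ and $|\gamma|=k-2i-2$. Its upper limit has degree $k$ and its lower limit has degree $2i+2\le2k$. By (10), the contribution of degree $2k$ to $P_0$ is

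$$
\mathcal R(\mathsf r)=\omega^\top\nabla\tilde{\mathsf r}(\pi),
$$

and all other contributions have lower degree.

Let $\mathsf q$ be homogeneous of degree $j\ge1$. The term $-\nu^\top e^{-At}Ge^{-At}\omega$ contributes degrees $j+2$ and $j$. The term $\nabla\tilde{\mathsf q}(x(t))^\top Ge^{-At}\omega$ contributes degrees $2$ and $j$. The contribution of degree $j+2$ to $P_0$ is $-\mathcal Q(\mathsf q)$, where

$$
\mathcal Q(\mathsf q)=\nu^\top V\omega=\sum_i\frac{(V\omega)_i}{s_i}\,\xi_i\,\partial_i\tilde{\mathsf q}(\xi).
$$

Both maps are injective for a suitable $v$, as we now show. Order monomials lexicographically with $\xi_1>\dots>\xi_n$.

For $\mathcal R$, let $\mathcal D=\sum_ia_i\xi_i\partial_i$. Then $\omega=\mathcal D\pi$, so $\mathcal R(\mathsf r)=\mathcal D(\tilde{\mathsf r}\circ\pi)$. The operator $\mathcal D$ is injective on polynomials without constant term. Since $U_{i1}\ne0$, the leading monomial of $\pi_i$ is $\xi_1\xi_i$. Distinct monomials in $\pi$ therefore have distinct leading monomials in $\xi$. So $\mathsf r\ne0$ implies $\tilde{\mathsf r}\circ\pi\ne0$, and hence $\mathcal R(\mathsf r)\ne0$.

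For $\mathcal Q$, let $c\,\xi^\alpha$ be the leading term of $\tilde{\mathsf q}$. The coefficient of $\xi_1^2\xi^\alpha$ in $\mathcal Q(\mathsf q)$ is $(cM_{11}/s_1)\sum_i\alpha_iV_{i1}/s_i$. So $\mathcal Q$ is injective provided

$$
\sum_i\alpha_iV_{i1}/s_i\ne0\quad\text{for all nonzero }\alpha\in\mathbb Z_{\ge0}^n. \tag{11}
$$

Put $\hat V_{ij}=V_{ij}/(s_is_j)$. In Step 5 we also need

$$
(a_i-a_j)\hat V_{ij}(\hat V_{ii}-\hat V_{jj})+2(a_i+a_j)(\hat V_{ii}\hat V_{jj}-\hat V_{ij}^2)\ne0\quad\text{for }i\ne j. \tag{12}
$$

Each expression in (11) is a nonzero rational function of $s$, because $V$ has no zero entry. So is each expression in (12), because its coefficient of $s_i^{-3}s_j^{-1}$ is $(a_i-a_j)V_{ij}V_{ii}\ne0$. There are countably many conditions, so a.e. real $v$ satisfies all of them. Fix such a $v$.

**Step 4: Only degree two can survive.** Take a nonzero pair that satisfies the hypothesis of the claim. By Step 3, both polynomials are nonzero, and their degrees $j,k$ satisfy $j+2=2k$. Their top homogeneous parts satisfy

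$$
\mathcal R(\mathsf r_k)=\mathcal Q(\mathsf q_j)\ne0. \tag{13}
$$

Since $j\ge1$, we have $k\ge2$. If $\deg\mathsf r\le2$, this already gives $j=k=2$.

In the general case we use the initial state $2v$. Replacing $s$ by $2s$ halves $\pi,\omega,\nu$ as polynomials in $\xi$. The condition at $2v$ therefore gives $2^{-k}\mathcal R(\mathsf r_k)=2^{-2}\mathcal Q(\mathsf q_j)$. Together with (13), this forces $j=k=2$.

**Step 5: The quadratic part.** Write $\mathsf q_2=\frac12x^\top M'x$ and $\mathsf r_2=\frac12\lambda^\top G'\lambda$, with $M',G'$ symmetric. Define $U',V',\hat V'$ from $M',G'$ as before, and put $c_{ij}=M'_{ij}/M_{ij}$. We show that $c_{ii}=c_{ij}=c_{jj}$ for every pair of distinct indices. Label the pair $1,2$.

Suppose first that $CWe_2=\gamma\,CWe_1$ for a scalar $\gamma$. Since $\mathsf q_2$ is a quadratic form in the output, $M'_{12}=\gamma M'_{11}$ and $M'_{22}=\gamma^2M'_{11}$. The same relations hold for $M$, so the three ratios agree.

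Otherwise $M_{11}M_{22}\ne M_{12}^2$, by Assumption 3. Put

$$
\hat\pi=\operatorname{diag}(\xi)U\xi,\qquad\hat\omega=\operatorname{diag}(\xi)M\xi,\qquad\hat\nu=\operatorname{diag}(\xi)U'\xi .
$$

Equation (13) reads $\hat\omega^\top(\hat V'\hat\pi-\hat V\hat\nu)=0$. Set all variables except $\xi_1,\xi_2$ to zero. The same equation then holds for the $2\times2$ principal blocks, which we denote by the same letters.

The quadratics $\hat\omega_1=\xi_1(M_{11}\xi_1+M_{12}\xi_2)$ and $\hat\omega_2=\xi_2(M_{12}\xi_1+M_{22}\xi_2)$ are coprime. So there is a constant $\kappa$ with

$$
\hat V'\hat\pi-\hat V\hat\nu=\kappa J\hat\omega,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

Compare the coefficients of $\xi_1^2$, $\xi_2^2$ and $\xi_1\xi_2$, and divide by $U_{11}$, $U_{22}$ and $U_{12}$:

$$
\begin{aligned}
\hat V'e_1&=c_{11}\hat Ve_1+2a_1\kappa Je_1,\\
\hat V'e_2&=c_{22}\hat Ve_2+2a_2\kappa Je_2,\\
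\hat V'(e_1+e_2)&=c_{12}\hat V(e_1+e_2)+(a_1+a_2)\kappa J(e_1+e_2).
\end{aligned}
$$

Subtract the third equation from the sum of the first two, and also use $e_2^\top\hat V'e_1=e_1^\top\hat V'e_2$. This gives

$$
\begin{pmatrix}
\hat V_{11}&\hat V_{12}&a_1-a_2\\
\hat V_{12}&\hat V_{22}&a_1-a_2\\
\hat V_{12}&-\hat V_{12}&2(a_1+a_2)
\end{pmatrix}
\begin{pmatrix}c_{11}-c_{12}\\c_{22}-c_{12}\\-\kappa\end{pmatrix}=0 .
$$

The determinant is the expression in (12), which is nonzero. So $c_{11}=c_{12}=c_{22}$.

It follows that $M'=cM$ for a single scalar $c$. This is immediate when $n=1$. The scalar is real, since both forms are real in the original coordinates.

Subtract $c$ times the true pair from $(\mathsf q,\mathsf r)$. The difference still satisfies the hypothesis of the claim, and its first polynomial has degree at most one. By Step 4 the difference is zero. This proves the claim and the lemma. ∎

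## Appendix C: Proof of Lemma 3

Absorb $\rho$ into $R$, and let dots denote derivatives in the horizon $T$. Let

$$
\dot P=M+A^\top P+PA-PGP,\qquad P(0)=0 .
$$

The optimal gain with time $T$ to go is $\mathcal K=R^{-1}B^\top P$. Put $A_c=A-B\mathcal K$. The optimal terminal state is $\Xi(T)v$, where $\dot\Xi=\Xi A_c$ and $\Xi(0)$ is the identity.

Let $\psi=y^\top Q'y+u^\top R'u$ and $M'=C^\top Q'C$. The total $\psi$-cost of the demonstration is $v^\top Y(T)v$, where

$$
\dot Y=M'+\mathcal K^\top R'\mathcal K+A_c^\top Y+YA_c,\qquad Y(0)=0. \tag{14}
$$

Suppose that $\Lambda^\circ_\psi(T;v)=0$ for all $T$ and $v$. Since the final input is zero, this means

$$
\dot Y=\Xi^\top M'\Xi. \tag{15}
$$

*Case $p=1$.* Subtract a multiple of $\ell$ so that $Q'=0$. Then $Y\equiv0$ by (15), and $\mathcal K^\top R'\mathcal K=0$ by (14). Observability gives $P(T)\succ0$ for $T>0$, so $\mathcal K$ has full row rank. Hence $R'=0$.

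*Case $m=1$.* Subtract a multiple of $\ell$ so that $R'=0$. Differentiating (15) gives $\ddot Y=A_c^\top\dot Y+\dot YA_c$. Comparison with the derivative of (14) gives

$$
\dot{\mathcal K}^\top B^\top Y+YB\dot{\mathcal K}=0 .
$$

The symmetrized outer product of two nonzero vectors is nonzero. So, by analyticity, either $\dot{\mathcal K}\equiv0$ or $YB\equiv0$.

The first alternative gives $PB\equiv0$. The Riccati equation is then linear, with $\dot P=e^{A^\top T}Me^{AT}$. So $Me^{AT}B\equiv0$, and controllability gives $M=0$, which is false.

Hence $YB\equiv0$, and (14) reduces to $\dot Y=M'+A^\top Y+YA$. The same reasoning gives $M'=0$, so $Q'=0$.

In both cases, the intersection over all $v$ of the kernels of $\psi\mapsto\Lambda^\circ_\psi(\cdot\,;v)$ is the line spanned by $\ell$. Choose vectors one at a time so that each lowers the dimension of the intersection. At most $d-1$ are needed, and adding further vectors preserves separation. ∎

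## Appendix D: Proof of Theorem 4

Fix a task $k$. Let $F=(F_{\phi_1},\dots,F_{\phi_d})^\top$, and let $\bar F$ be its mean over $I$. The kernel $\chi(s,\cdot)$ is Lipschitz and vanishes at both ends of $I$. It satisfies

$$
\partial_T\chi=\mathbf 1\{T<s\}-\frac{s-T_0}{|I|},\qquad|\partial_T\chi|\le1,\qquad0\le\chi\le\frac{|I|}4 .
$$

The bias $b$ drops out, because $\int_I(T\partial_T\chi+\chi)\,dT=0$. Integration by parts gives

$$
z_k(s)=\frac1{|I|}\int_I\partial_T\chi(s,T)F(T)\,dT=\frac1{|I|}\int_{T_0}^s\big(F(T)-\bar F\big)\,dT .
$$

So $\vartheta\in\ker\Gamma$ exactly when $\vartheta^\top\phi$ satisfies the horizon identity on every task. By Theorem 1, $\theta\in\ker\Gamma$. This proves the first assertion.

For tuples of functions, use the norm $\|z\|_*^2=\sum_k|I|^{-1}\int_I\|z_k(s)\|^2ds$. Put $\varepsilon=\|\hat z-z\|_*$. Independence of the trials and the bounds on $\chi$ give $\mathbb E\varepsilon^2\le\sum_k\sigma_k^2/N$.

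The vector $\hat\theta$ minimizes $\|\vartheta^\top\hat z\|_*$ over unit vectors, and $\theta^\top z=0$. Therefore

$$
\sqrt{\lambda_2(\Gamma)}\,\sin\angle(\hat\theta,\theta)\le\|\hat\theta^\top z\|_*\le\|\hat\theta^\top\hat z\|_*+\varepsilon\le\|\theta^\top\hat z\|_*+\varepsilon\le2\varepsilon .
$$

Squaring and taking expectations gives (5). ∎

## References

[1] C. Qu, J. He and X. Duan. 3DIOC: Direct data-driven inverse optimal control for LTI systems. arXiv:2409.10884, 2024.

[2] R. E. Kalman. When is a linear control system optimal? *Journal of Basic Engineering*, 86(1):51–60, 1964.

[3] H. Zhang, J. Umenberger and X. Hu. Inverse quadratic optimal control for discrete-time linear systems. arXiv:1810.12590, 2018.

[4] H. Zhang and A. Ringh. Statistically consistent inverse optimal control for discrete-time indefinite linear–quadratic systems. *Automatica*, 166:111705, 2024.

[5] F. Jean and S. Maslovskaya. Injectivity of the inverse optimal control problem for control-affine systems. In *IEEE Conference on Decision and Control*, 2019.

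[6] J. C. Willems, P. Rapisarda, I. Markovsky and B. L. M. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54(4):325–329, 2005.

[7] M. Yu and Y.-H. Ni. Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics. arXiv:2608.11932, 2026.

[8] V. Geadah, J. Arbelaiz, H. Ritz, N. D. Daw, J. D. Cohen and J. W. Pillow. Inferring system and optimal control parameters of closed-loop systems from partial observations. arXiv:2502.15014, 2025.

[9] Z. Liang, W. Hao and S. Mou. A data-driven approach for inverse optimal control. In *IEEE Conference on Decision and Control*, pages 3632–3637, 2023.

[10] W. Du, N. Li, X. Li and Z. Q. Xu. Inverse optimal control for linear quadratic problem with Poisson jumps: Model-free inverse reinforcement learning approaches. arXiv:2607.03169, 2026.

[11] M. Pirotta and M. Restelli. Inverse reinforcement learning through policy gradient minimization. In *AAAI Conference on Artificial Intelligence*, 2016.

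[12] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

[13] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[14] B. Berret and F. Jean. Why don't we move slower? The value of time in the neural control of action. *Journal of Neuroscience*, 36(4):1056–1070, 2016.

[15] Z. Wang, A. Ringh and H. Zhang. Consistent inverse optimal control for infinite time-horizon discounted nonlinear systems under noisy observations. arXiv:2602.07874, 2026.

[16] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko. *The Mathematical Theory of Optimal Processes*. Wiley, 1962.

[17] B. S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107:529–530, 2020.
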